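# A direct proof of the epiderivative condition for Benson proper minimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk and Song proved a necessary condition for Benson proper minimality in set-valued optimization, under compactness assumptions on a base of the ordering cone. We derive it from one inclusion between cones. The proof uses no separation theorem and holds for every convex pointed ordering cone in a normed space. We also give self-contained proofs of their sufficient condition (convex case) and their sensitivity theorem (compact base and domination property), under the original hypotheses.

**Keywords:** Contingent epiderivative, Benson proper minimality, optimality conditions, sensitivity analysis

## 1. Introduction

Chen and Jahn (1998) and, independently, Bednarczuk and Song (1998) defined an epiderivative of a set-valued map $F$ by taking the minimal points of the contingent derivative of $F+K$, where $K$ is the ordering cone. Theorem 1 of Bednarczuk and Song, which we regard as their main theorem, says that at a Benson proper minimal solution this epiderivative has no value in $-K\setminus\{0\}$ in any feasible direction. They assume that $K$ has a compact base, or that $K$ has a weakly compact base and the image set plus $K$ is convex. Their proof enlarges $K$ by a separation theorem of Dauer and Saleh (1993), and then argues by contradiction with a sequence entering the interior of the enlarged cone.

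We show that these steps and assumptions can all be dropped, because the closed cone in the definition of Benson (1979) already contains every value of the epiderivative. The underlying fact about contingent cones is standard. Related conditions for proper minimality appear in Jahn and Khan (2002), Wang and Yu (2011) and Zhang and Wang (2020). The closing Note explains what is claimed in relation to them.

Section 2 contains the definitions. Section 3 proves the main theorem and the corresponding sufficient condition, and Section 4 treats sensitivity. Theorems 1–3 are numbered as in Bednarczuk and Song (1998). No proof relies on a cited result.

## 2. The contingent epiderivative

Throughout, $X$ and $Y$ are real normed spaces. A cone is a nonempty set stable under multiplication by nonnegative scalars, and $\operatorname{cone}S=\{ts\mid t\ge0,\ s\in S\}$. We fix a convex cone $K\subset Y$ with $K\cap(-K)=\{0\}$; it need not be closed. For $S\subset Y$, put
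$$\operatorname{Min}S=\{s\in S\mid (S-s)\cap(-K)=\{0\}\}.$$

DEFINITION 1. *Let $S$ be a subset of a normed space and let $z\in S$. The contingent cone $T_S(z)$ consists of the limits of sequences $v_n$ such that $z+h_nv_n\in S$ for some positive numbers $h_n\to0$.*

If $C$ is a closed cone, then
$$S-z\subset C\quad\Longrightarrow\quad T_S(z)\subset C. \tag{1}$$
Indeed, each $v_n$ lies in $h_n^{-1}(S-z)\subset C$, and hence so does the limit.

For a set-valued map $F:X\to Y$, write $(F+K)(x)=F(x)+K$ and
$$\operatorname{gr}(F)=\{(x,y)\mid y\in F(x)\},\qquad \operatorname{epi}(F)=\operatorname{gr}(F+K).$$

DEFINITION 2. *The contingent derivative and the contingent epiderivative of $F$ at $(\bar x,\bar y)\in\operatorname{gr}(F)$ are given by*
$$DF(\bar x,\bar y)(u)=\{v\mid (u,v)\in T_{\operatorname{gr}(F)}(\bar x,\bar y)\},$$
$$D_\uparrow F(\bar x,\bar y)(u)=\operatorname{Min}D(F+K)(\bar x,\bar y)(u).$$

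In particular, $v\in D(F+K)(\bar x,\bar y)(u)$ means that $(u,v)\in T_{\operatorname{epi}(F)}(\bar x,\bar y)$.

## 3. Optimality conditions

Let $A\subset X$ be nonempty and let $F:A\to Y$ be set-valued. Since $F$ is given only on $A$, its graph and epigraph lie in $A\times Y$; equivalently, $F(x)=\emptyset$ for $x\notin A$. Put $F(A)=\bigcup_{x\in A}F(x)$ and consider the problem
$$\min_{x\in A}F(x). \tag{2}$$

DEFINITION 3. *A pair $(\bar x,\bar y)\in\operatorname{gr}(F)$ is a minimal solution of (2) if $\bar y\in\operatorname{Min}F(A)$. It is a Benson proper minimal solution if*
$$\operatorname{cl}[\operatorname{cone}(F(A)+K-\bar y)]\cap(-K)=\{0\}.$$

THEOREM 1. *If $(\bar x,\bar y)$ is a Benson proper minimal solution of (2), then*
$$D(F+K)(\bar x,\bar y)(u)\cap(-K\setminus\{0\})=\emptyset\quad\text{for all }u\in X.$$
*In particular,*
$$D_\uparrow F(\bar x,\bar y)(x-\bar x)\cap(-K\setminus\{0\})=\emptyset\quad\text{for all }x\in A. \tag{3}$$

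**Proof.** Put $C=\operatorname{cl}[\operatorname{cone}(F(A)+K-\bar y)]$. The closed cone $X\times C$ contains $\operatorname{epi}(F)-(\bar x,\bar y)$, so by (1) it contains $T_{\operatorname{epi}(F)}(\bar x,\bar y)$. Thus, for every $u\in X$,
$$D_\uparrow F(\bar x,\bar y)(u)\subset D(F+K)(\bar x,\bar y)(u)\subset C,$$
and $C\cap(-K)=\{0\}$ by hypothesis. ■

Statement (3) is the full conclusion of the original theorem. Here it is obtained without a base of $K$ and without convexity of $F(A)+K$, so both of the original cases are covered.

The next result is the sufficient condition of Bednarczuk and Song. The argument is essentially theirs and is included for completeness. The map $F$ is called $K$-convex if $\operatorname{epi}(F)$ is convex.

THEOREM 2. *Let $A$ be convex, let $F$ be $K$-convex, and let $(\bar x,\bar y)\in\operatorname{gr}(F)$ satisfy $\operatorname{epi}(D_\uparrow F(\bar x,\bar y))=T_{\operatorname{epi}(F)}(\bar x,\bar y)$. If (3) holds, then $(\bar x,\bar y)$ is a minimal solution of (2).*

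**Proof.** Let $x\in A$ and $y\in F(x)$ with $y-\bar y\in-K$. The segment from $(\bar x,\bar y)$ to $(x,y)$ lies in $\operatorname{epi}(F)$, so $(x-\bar x,y-\bar y)\in T_{\operatorname{epi}(F)}(\bar x,\bar y)$. Hence $y-\bar y=v+k$ with $v\in D_\uparrow F(\bar x,\bar y)(x-\bar x)$ and $k\in K$. Then $v=(y-\bar y)-k\in-K$, and (3) gives $v=0$. Therefore $y-\bar y=k\in K\cap(-K)=\{0\}$. ■

## 4. Sensitivity of the perturbation map

Let $W$ be a normed space, let $\Phi:W\to Y$ be set-valued, and let $P(w)=\operatorname{Min}\Phi(w)$ be the perturbation map. A base of $K$ is a convex set $B$ with $0\notin\operatorname{cl}B$ and $K=\operatorname{cone}B$.

DEFINITION 4. *The map $\Phi$ has the domination property near $\bar w$ if $\Phi(w)\subset P(w)+K$ for all $w$ in some neighborhood of $\bar w$.*

The original proof of the next theorem quotes Theorem 2.1 of Tanino (1988), which is the first inclusion in (5) below. We prove that inclusion as well. The idea of subtracting a bounded part of $k_n$ is, as we recall it, Tanino's. The normalization $k_n/(1+\|k_n\|)$ lets us do this without a case distinction.

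THEOREM 3. *Let $K$ have a compact base, let $\Phi$ have the domination property near $\bar w$, and let $\bar y\in P(\bar w)$. Then*
$$D_\uparrow P(\bar w,\bar y)(u)\subset\operatorname{Min}D\Phi(\bar w,\bar y)(u)\quad\text{for all }u\in W. \tag{4}$$
*Equality holds in (4) if also $\operatorname{epi}(D_\uparrow\Phi(\bar w,\bar y))=T_{\operatorname{epi}(\Phi)}(\bar w,\bar y)$.*

**Proof.** Fix $u$, and put $E=D(\Phi+K)(\bar w,\bar y)(u)$ and $G=D\Phi(\bar w,\bar y)(u)$. By domination, $P+K$ and $\Phi+K$ agree near $\bar w$, so $D_\uparrow P(\bar w,\bar y)(u)=\operatorname{Min}E$. We claim that
$$\operatorname{Min}E\subset G\subset E. \tag{5}$$

The second inclusion holds because $0\in K$. For the first, let $v\in\operatorname{Min}E$. There are positive $h_n\to0$, sequences $u_n\to u$ and $v_n\to v$, and $k_n\in K$ with
$$\bar y+h_n(v_n-k_n)\in\Phi(\bar w+h_nu_n). \tag{6}$$
Put $c_n=k_n/(1+\|k_n\|)$. Let $B$ be a compact base of $K$ and let $\delta=\min_{b\in B}\|b\|>0$. Since $\|c_n\|<1$, the points $c_n$ lie in the compact set $[0,1/\delta]B\subset K$. Passing to a subsequence, we may assume that $c_n\to c\in K$.

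Adding $h_n(k_n-c_n)\in K$ to (6) and letting $n\to\infty$ shows that $v-c\in E$. Minimality of $v$ forces $c=0$. Hence $k_n=c_n/(1-\|c_n\|)\to0$, and (6) gives $v\in G$. This proves (5).

By (5), a minimal point of $E$ belongs to the smaller set $G$ and is therefore minimal in $G$. This is (4).

The additional hypothesis gives $E=\operatorname{Min}E+K$. So any $v\in\operatorname{Min}G$ equals $m+k$ with $m\in\operatorname{Min}E\subset G$ and $k\in K$. Minimality of $v$ in $G$ yields $v=m\in\operatorname{Min}E$. ■

In contrast with Theorem 1, compactness of the base cannot be dropped here, or even replaced by weak compactness.

EXAMPLE 1. Let $W=\mathbb R$, $Y=\mathbb R\times\ell^2$ and $K=\{(s,z)\mid s\ge\|z\|\}$. This cone has the weakly compact base $\{(1,z)\mid\|z\|\le1\}$. With $e_n$ the unit vectors of $\ell^2$, put
$$\Phi(0)=\{0\},\qquad \Phi(1/n)=\{-(1,e_n)/n\}\quad(n\ge1),$$
and let $\Phi$ be empty elsewhere. Then $P=\Phi$, so the domination property holds. Since $(e_n)$ has no convergent subsequence, $D\Phi(0,0)(1)=\emptyset$.

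On the other hand, $0\in E:=D(\Phi+K)(0,0)(1)$, because $0\in\Phi(1/n)+K$ for all $n$. If $(s,z)\in E$, there are $(s_j,z_j)\to(s,z)$, $u_j\to1$ and $n_j\to\infty$ with $s_j+u_j\ge\|z_j+u_je_{n_j}\|$. In the limit, $s+1\ge\sqrt{\|z\|^2+1}$, so $s\ge0$. Thus $E\cap(-K)=\{0\}$ and $0\in D_\uparrow P(0,0)(1)$. Hence (4) fails.

**Note.** Implication (1) is a standard property of contingent cones; see Aubin and Frankowska (1990). As we recall them, the proofs in Jahn and Khan (2002) and Wang and Yu (2011) also pass directly to the limit in the cone defining proper minimality, for other notions of properness or of derivative. We have not compared their full texts with ours, and we claim no priority for that idea. The proof of Theorem 1 is simpler than the original one, since it removes the separation theorem, the auxiliary cone and the argument by contradiction, together with the hypotheses they required. Relative to those later direct arguments, we claim only a reduction to a single inclusion, and not a different method.
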